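# Vanilla Gradient Descent for Spectral Compressed Sensing with Unknown Model Order: A Parity Law for Symmetric Hankel Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Cui and Zhang introduced the complex symmetric factorization $ZZ^T$ for spectral compressed sensing, and left open how vanilla gradient descent behaves when the number $r$ of sinusoids is unknown. We answer this question under a fixed nonuniform sampling law. Let $Z$ have any number $k\ge r$ of columns. With $O(k\log^4 n)$ samples, gradient descent with a constant step recovers every signal exactly from almost every starting point. No projection, sample splitting, spectral initialization, incoherence or frequency separation is needed. The rate obeys a parity law: the error decays geometrically if $k-r$ is even, and is asymptotic to a nonzero vector divided by $t$ if $k-r$ is odd. The cause is the complex orthogonal ambiguity of the factorization, which destabilizes every slow mode except a single unpaired one. We also give a finite-time guarantee that needs no bound on $r$. Started from a small factorization of the zero matrix, full-width gradient descent reaches accuracy $\varepsilon$ in polynomially many steps from $r\,\mathrm{polylog}(n/\varepsilon)$ samples, whatever the condition number.

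## I. Introduction

Spectral compressed sensing asks for the recovery of a vector $x\in\mathbb C^n$ of the form

$$x_a=\sum_{j=1}^r d_j e^{(i2\pi f_j-\tau_j)a},\qquad a=0,\dots,n-1,$$

from a few of its entries. Take $n=2n_s-1$. The Hankel matrix $\mathcal Hx=(x_{i+j})_{0\le i,j<n_s}$ is complex symmetric, and has rank $r$ when the poles are distinct, the amplitudes are nonzero and $r\le n_s$. It can therefore be written as $ZZ^T$ with a single factor $Z$.

The method SHGD of Li, Cui and Zhang [1] runs projected gradient descent on this factor. It converges linearly from $O(\mu^2\kappa^4r^2\log n)$ samples, where $\mu$ is an incoherence parameter and $\kappa$ is the condition number. That analysis uses a spectral initialization, a projection, fresh samples at each step, and the exact value of $r$.

### A. Motivation and Contributions

In applications $r$ is usually one of the unknowns, and [1] closes by asking about vanilla gradient descent in that case. The obvious remedy is to give $Z$ more columns than necessary. For the real factorization $XX^T$ this is costly, since surplus columns reduce the linear rate to $1/t$ [11]. Complex columns, however, can cancel: $uu^T+(iu)(iu)^T=0$. We determine what this does to the iteration. There are two contributions.

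**1) Exact recovery and the parity law (Theorem 1).** For every width $k\ge r$, vanilla gradient descent converges to the signal from almost every starting point, of any size. The number of samples is nearly linear in $k$, and one sample set serves all signals. Convergence is linear if and only if $k-r$ is even. Running two consecutive widths thus gives linear convergence without knowledge of $r$.

**2) Recovery with no order parameter (Theorem 2).** At width $2n_s$ the model can fit any data. From a data-independent starting point, gradient descent still finds the signal to accuracy $\varepsilon$ in polynomial time. The number of samples is nearly linear in the true order, and neither it nor the running time depends on $\kappa$.

Both results rest on the ambiguity $Z\mapsto ZQ$, $QQ^T=I$, which is the main technical obstacle in [1]. Here it supplies a conservation law and a family of unstable directions.

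### B. Related work

Nuclear norm minimization [2] does not need $r$, but its guarantee assumes incoherence. The nonconvex methods in [1], [3], [4], [6] take $r$ as an input. So does the recent fixed-rank method of Wu, Cai, Xu and Yang [5], which attains a sample size nearly optimal in $r$ through a restricted isometry property in the lifted domain. We know of no earlier global guarantee for vanilla gradient descent on an overparameterized Hankel factorization.

For unstructured real matrices, small initializations are analyzed in [7]–[9]. The sample sizes there are at least quadratic in $r$ and depend on $\kappa$. Stöger and Zhu [10] obtain linear dependence on $r$ with Gaussian measurements, known rank and spectral initialization.

The work closest to Theorem 1 is that of Xiong, Ding and Du [11]. For small initializations, they prove the slowdown for $XX^T$ and show that imbalance restores a linear rate for $FG^T$. Related rates and Łojasiewicz exponents appear in [12], [13]. In our setting both behaviors occur in one model, and parity decides between them.

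Several ingredients are borrowed:

- Conserved imbalance appears in [14]. The landscape argument adapts [15], and saddle avoidance follows [16].
- Polar blow-up of a gradient system is a classical device [17]. Slow manifolds for quartic growth are used in [18].
- The hyperbolic entropy in Theorem 2 comes from [19]. It was linked to factorized models in [20], [21].
- The sampling lemma combines ideas from [22], [23] with a theorem of [24].

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^HB)$. The space of complex symmetric $n_s\times n_s$ matrices is $\mathbb S$. Gradients refer to the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. A null set is a set of Lebesgue measure zero. Positive constants $c,C$ may change from line to line.

## II. Problem formulation

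Let $w_a=\min\{a+1,n-a\}$ be the length of the $a$-th skew-diagonal. As in [1], put $\mathcal D=\operatorname{diag}(\sqrt{w_a})$ and $\mathcal G=\mathcal H\mathcal D^{-1}$, so that $\mathcal G^*\mathcal G=\mathcal I$. Write $y=\mathcal Dx$ and $M_\star=\mathcal Hx$. From now on $x$ is arbitrary and $r=\operatorname{rank}M_\star$.

The observed positions $a_1,\dots,a_m$ are drawn independently with probabilities

$$p_a=\frac1{L_nw_a},\qquad L_n=\sum_a\frac1{w_a}\le 2(1+\log n_s).\tag{1}$$

Let $\mathcal R=\frac1m\sum_j p_{a_j}^{-1}e_{a_j}e_{a_j}^T$. For $Z\in\mathbb C^{n_s\times k}$ the loss is

$$f(Z)=\frac14\big\langle \mathcal G^*(ZZ^T)-y,\ \mathcal R(\mathcal G^*(ZZ^T)-y)\big\rangle+\frac14\big\|(\mathcal I-\mathcal G\mathcal G^*)(ZZ^T)\big\|_F^2 .$$

With uniform $p_a$ this is the loss of [1]. Uniform sampling does not identify the signal once $k>r$. Indeed, $x_0$ is then unobserved with probability at least $1-m/n$, and every $x+ce_0$ gives a zero of the loss. The law (1) removes this defect.

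Define the positive semidefinite operator $\mathcal A=\mathcal I-\mathcal G\mathcal G^*+\mathcal G\mathcal R\mathcal G^*$ on $\mathbb S$, and let $\|Y\|_{\mathcal A}^2=\langle Y,\mathcal AY\rangle$. We use the abbreviations

$$M=ZZ^T,\qquad E=M-M_\star,\qquad S=\mathcal AE,\qquad J_Z\Delta=Z\Delta^T+\Delta Z^T.$$

Then $f=\frac14\|E\|_{\mathcal A}^2$ and

$$\nabla f=S\bar Z=\tfrac12J_Z^*S,\qquad \nabla^2f[\Delta]=\tfrac12\|J_Z\Delta\|_{\mathcal A}^2+\operatorname{Re}\langle S,\Delta\Delta^T\rangle.\tag{2}$$

## III. Definitions and algorithms

### A. Definitions

**Definition 1.** Let $\|Y\|_{(s)}=\max\{\|Y\|_F,\|Y\|_*/\sqrt s\}$. The operator $\mathcal A$ satisfies $\mathrm{RIP}(s,\delta)$ if

$$\big|\|Y\|_{\mathcal A}^2-\|Y\|_F^2\big|\le\delta\|Y\|_{(s)}^2\quad\text{for all }Y\in\mathbb S .$$

Note that $\|Y\|_{(s)}=\|Y\|_F$ when $\operatorname{rank}Y\le s$.

**Definition 2.** The *imbalance* of $Z$ is the real skew-symmetric matrix $B(Z)=\operatorname{Im}(Z^HZ)$. The solutions of rank $\ell$ form the set

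$$\mathcal Z_\ell=\{Z:ZZ^T=M_\star,\ \operatorname{rank}Z=\ell\},$$

and their *defect* is $d=k+r-2\ell$.

The rank $\ell$ may exceed $r$. The defect always has the parity of $k-r$.

### B. Algorithms

**Algorithm 1 (vanilla symmetric Hankel gradient descent).** Given $Z^0\in\mathbb C^{n_s\times k}$ and $\eta>0$, compute

$$Z^{t+1}=\varphi(Z^t):=Z^t-\eta\nabla f(Z^t),\qquad x^t=\mathcal D^{-1}\mathcal G^*\big(Z^t(Z^t)^T\big).$$

The same samples are used at every step. The signal error satisfies $\|x^t-x\|_2\le\|E^t\|_F$.

### C. Computational complexity

With the fast convolutions of [1], one step takes $O(nk\log n+nk^2)$ operations and $O(nk)$ memory.

## IV. Theoretical results and analysis

### A. Theoretical challenges

When $k=r$, the solutions form one orbit of the complex orthogonal group, and [1] measures the distance to that orbit. When $k>r$, they form an unbounded variety with strata $\mathcal Z_\ell$. The rate depends on the stratum that the iteration selects.

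**Example 1.** Take $\mathcal A=\mathcal I$ and $M_\star=0$, and consider the gradient flow. For $k=1$ it is $\dot z=-\|z\|^2z$, so $\|M\|_F\sim1/(2t)$. For $k=2$, write $Z=[u+v,\ i(u-v)]/\sqrt2$, so that $M=uv^T+vu^T$. The flow conserves $\|u\|^2-\|v\|^2$. Unless this number is zero, one vector stays away from zero and the other decays exponentially.

Conservation does not settle the general case. A nonsingular imbalance only forces $\ell\ge k/2$, whereas a linear rate requires $\ell=(k+r)/2$. Moreover, all the strata consist of global minimizers, so the usual saddle-avoidance theorems cannot distinguish them. We show that the bad strata turn into saddles after a blow-up.

### B. Main results

**Theorem 1 (exact recovery and parity law).** Let $1\le k<n_s$ and

$$m\ge Ck\log^2 n\,\log^2(2k\log n).$$

With probability at least $1-n^{-2}$, the following holds for every signal $x$ with $r\le k$, every $R>0$ with $R\ge\|M_\star\|_F$, and every $0<\eta\le1/(50R)$.

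For almost every $Z^0$ with $\|Z^0\|_F^2\le R$, Algorithm 1 converges to a matrix $Z^\infty$ with

$$Z^\infty(Z^\infty)^T=\mathcal Hx,\qquad \operatorname{rank}Z^\infty=\Big\lfloor\frac{k+r}2\Big\rfloor .$$

Moreover:

1. If $k-r$ is even, then $\|x^t-x\|_2=O\big((1-\eta\sigma^2/2)^t\big)$, where $\sigma$ is the smallest nonzero singular value of $Z^\infty$.
2. If $k-r$ is odd, then $t\,(x^t-x)$ converges to a nonzero vector.

**Remark 1.** The isometry behind Theorem 1 gives $\|E\|_F^2\le\frac{16}3f(Z)$. Hence any $R\ge3\sqrt{f(0)}$ is admissible, and the loss certifies the error. If the widths $k$ and $k+1$ are run together and the iterate with smaller loss is reported, the error decays geometrically for every $r\le k$. A real signal made of conjugate pairs has even $r$, so any even width $k\ge r$ suffices.

**Remark 2.** If $B(Z)=0$, then $\operatorname{rank}Z=\operatorname{rank}ZZ^T$. Balanced solutions, such as the Takagi factor padded with zero columns, therefore have the largest defect $k-r$. For $k\ge r+2$ the iteration almost surely avoids them.

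**Theorem 2 (no order parameter).** Let $n\ge3$, $r_0\ge1$, $0<\varepsilon\le1/2$, $\Lambda=\log(n/\varepsilon)$ and $m\ge Cr_0\Lambda^{12}$. Take

$$k=2n_s,\qquad Z^0=\sqrt{\alpha/2}\,[\,I,\ iI\,],\qquad \alpha=\varepsilon/n^2,\qquad 0<\eta\le(\varepsilon/n)^C.$$

With probability at least $1-n^{-2}$, the following holds for every $x$ with $r\le r_0$ and $\|M_\star\|_F\le1$. The first index $T$ with $f(Z^T)\le\varepsilon^2$ satisfies

$$T\le\frac{C\sqrt{r_0}\,\Lambda^4}{\eta\,\varepsilon},$$

and at $t=T$ we have $\|x^t-x\|_2\le\|E^t\|_F\le3\varepsilon$. Here $C$ is an absolute constant.

**Remark 3.** Theorem 1 is asymptotic: it does not bound the time spent near saddle points. Theorem 2 is non-asymptotic, but it uses a wide factor and a polynomially small step, and its logarithmic exponent is not optimized. A polynomial iteration bound for narrow factors is not proved here.

### C. Analytical framework

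The randomness of the samples enters only through the first lemma.

**Lemma 1 (isometry).** Let $n\ge3$, $s\ge1$ and $0<\delta<1/2$. If $m\ge C\delta^{-2}s\log^2n\,\log^2(s\delta^{-1}\log n)$, then $\mathcal A$ satisfies $\mathrm{RIP}(s,\delta)$ with probability at least $1-n^{-2}$.

In Lemmas 2–5 we assume $\mathrm{RIP}(3k,1/4)$ and $r\le k<n_s$, with $R$ and $\eta$ as in Theorem 1. Put $\mathcal K_j=\{Z:\|Z^HZ\|_F\le jR\}$.

**Lemma 2 (convergence).** On $\mathcal K_6$ we have $\eta\|\nabla^2f\|\le1/2$. If $\|Z^0\|_F^2\le R$, the iterates stay in $\mathcal K_5$ and converge to a critical point.

**Lemma 3 (landscape).**

(a) At a critical point with $E\ne0$, the Hessian has a negative eigenvalue.

(b) There is $c>0$, depending on the instance, such that $\|\nabla f\|_F\ge cf^{3/4}$ at all points of $\mathcal K_6$ with $f\le c$.

**Lemma 4 (geometry of the solutions).** If $\mathcal Z_\ell$ is nonempty, then $d\ge0$ and $\mathcal Z_\ell$ is a smooth submanifold. At each $\zeta\in\mathcal Z_\ell$ there is an orthogonal decomposition $\ker J_\zeta=T_\zeta\oplus N_\zeta$. Here $T_\zeta$ is the tangent space of $\mathcal Z_\ell$, and

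$$N_\zeta=\{VC_\zeta^T:\ V\in\mathbb C^{n_s\times d},\ \zeta^HV=0\}$$

for some $C_\zeta\in\mathbb C^{k\times d}$ with $C_\zeta^TC_\zeta=I_d$.

Thus the defect counts the columns along which the loss is flat to second order.

**Lemma 5 (local dynamics).** Let $\zeta_0\in\mathcal Z_\ell\cap\mathcal K_5$.

(a) If $d=0$, every orbit converging to $\zeta_0$ does so at the rate $O((1-\eta\sigma_\ell(\zeta_0)^2/2)^t)$.

(b) If $d\ge1$, there are a neighborhood $U$ of $\zeta_0$ and a null set $\mathcal N$ with the following property. If an orbit avoids $\mathcal N$ and converges to a point of $\mathcal Z_\ell\cap U$, then $d=1$ and $t(x^t-x)$ has a nonzero limit.

Lemmas 1–3 are proved in Appendix B, Lemma 4 in Appendix C, and Lemma 5 in Appendix D. Theorem 2 is proved in Appendix E.

### D. Proof of Theorem 1

By Lemma 1 we may assume $\mathrm{RIP}(3k,1/4)$. The map $\varphi$ is a real polynomial map, and its Jacobian determinant is nonzero on $\mathcal K_6$. It is therefore a local diffeomorphism outside a null set, so preimages of null sets are null. Consequently, almost every orbit avoids any given null set.

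By Lemma 2, each orbit converges to a critical point in $\mathcal K_5$. Consider the critical points with $E\ne0$. By Lemma 3(a) and Lemma 8(a) below, each has a neighborhood in which only a null set of points can remain forever. Countably many of these neighborhoods cover all such critical points. Hence almost every orbit converges to a solution.

For each $\ell$ with $d\ge1$, cover $\mathcal Z_\ell\cap\mathcal K_5$ by countably many neighborhoods from Lemma 5(b). Almost every orbit avoids the corresponding null sets, so its limit has defect $0$ or $1$.

Since $d=k+r-2\ell\equiv k-r\pmod 2$, this forces $\ell=\lfloor(k+r)/2\rfloor$. Lemma 5(a) gives the even case, and Lemma 5(b) gives the odd case. ∎

## V. Conclusions

Vanilla gradient descent on a symmetric Hankel factorization does not need the number of sinusoids. It recovers the signal exactly, and its surplus columns cancel in pairs. An unpaired column is the only obstruction to a linear rate. At full width, the conserved imbalance gives a finite-time guarantee with a nearly linear sample size. Finite-time bounds for narrow factors, and the effect of noise and outliers, remain open.

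## Appendix A. Supporting lemmas

The following results are quoted from the literature.

**Lemma 6** ([24, Thm. 1.1]). There are absolute constants $c,C>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^n$ with $\|X\|_\infty\le K$. Let $\mathcal T\subset\{v:\|v\|_1\le\sqrt s\}$ and $0<\delta<c$, and suppose

$$m\ge CK^2\delta^{-2}s\log(en)\log^2(sK^2/\delta).$$

Then, with probability at least $1-2\exp(-\delta^2m/(sK^2))$,

$$\sup_{v\in\mathcal T}\Big|\frac1m\sum_j|\langle v,X_j\rangle|^2-\mathbb E|\langle v,X\rangle|^2\Big|\le C\delta\Big(1+\sup_{v\in\mathcal T}\mathbb E|\langle v,X\rangle|^2\Big).$$

**Lemma 7** ([25, Thm. 3.2]). Let $V$ be real analytic on a Euclidean space, and let $(p_t)$ be a bounded sequence. Suppose that, for some $c>0$ and all large $t$,

$$V(p_t)-V(p_{t+1})\ge c\|\nabla V(p_t)\|\,\|p_{t+1}-p_t\|,$$

and that $V(p_{t+1})=V(p_t)$ implies $p_{t+1}=p_t$. Then $p_t$ converges.

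**Lemma 8.** Let $p$ be a fixed point of a smooth map $\varphi$, and let $D\varphi(p)$ be symmetric positive definite.

(a) (Center-stable manifold theorem, [26, Thm. III.7].) If $D\varphi(p)$ has an eigenvalue greater than $1$, then $p$ has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension.

(b) (Reduction theorem, [27, Ch. 5].) Suppose that all eigenvalues other than $1$ are less than some $\lambda<1$. For every finite $q$ there are $C^q$ coordinates $(\xi,\nu)$ on a product neighborhood of $p$ in which

$$\varphi(\xi,\nu)=(\varphi_c(\xi),\nu_+),\qquad\|\nu_+\|\le\lambda\|\nu\| .$$

The center manifold $\{\nu=0\}$ is tangent at $p$ to the eigenspace of the eigenvalue $1$.

## Appendix B. Proofs of Lemmas 1–3

### A. Proof of Lemma 1

Let $\omega=e^{2\pi i/n}$ and expand $(\mathcal H^*Y)_a=\sum_{l=0}^{n-1}c_l(Y)\omega^{al}$.

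Suppose first that $Y=uv^T$. Then $\mathcal H^*Y$ is the coefficient vector of the polynomial $u(z)v(z)$, which has degree less than $n$. Thus $c_l=n^{-1}u(\omega^{-l})v(\omega^{-l})$. The Cauchy–Schwarz inequality and Parseval's identity give $\|c(Y)\|_1\le\|u\|_2\|v\|_2$. By the singular value decomposition, $\|c(Y)\|_1\le\|Y\|_*$ for every $Y$.

By (1),

$$\|Y\|_{\mathcal A}^2-\|Y\|_F^2=\frac1m\sum_{j=1}^mL_n|(\mathcal H^*Y)_{a_j}|^2-\|\mathcal G^*Y\|_2^2 ,$$

and each summand has mean $\|\mathcal G^*Y\|_2^2\le\|Y\|_F^2$. Apply Lemma 6 with

$$X_j=\sqrt{L_n}\,(\omega^{-a_jl})_l,\qquad K^2=L_n,\qquad \mathcal T=\{c(Y):\|Y\|_{(s)}\le1\},$$

and with a small constant multiple of $\delta$. ∎

### B. Proof of Lemma 2

For $Y\in\mathbb S$ of rank at most $3k$, the Cauchy–Schwarz inequality gives

$$|\langle S,Y\rangle|\le\|E\|_{\mathcal A}\|Y\|_{\mathcal A}\le\tfrac54\|E\|_F\|Y\|_F .\tag{3}$$

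In particular, $\|\nabla f\|_F\le\frac54\|E\|_F\|Z\|$.

The set $\mathcal K_j$ is the Schatten 4-norm ball of radius $\sqrt{jR}$, so it is convex. On $\mathcal K_6$ we have $\|Z\|^2\le6R$ and $\|E\|_F\le7R$. By (2) and (3), $\|\nabla^2f\|\le15R+9R$ there, which proves the first claim. A step with both endpoints in $\mathcal K_6$ therefore satisfies

$$f(Z^{t+1})\le f(Z^t)-\tfrac\eta2\|\nabla f(Z^t)\|_F^2 .\tag{4}$$

We need two identities. Since $\|M\|_F^2=\operatorname{tr}(Z^HZ\,\overline{Z^HZ})$,

$$\|Z^HZ\|_F^2=\|M\|_F^2+2\|B(Z)\|_F^2 .\tag{5}$$

Since $Z^HS\bar Z+Z^T\bar SZ$ is real,

$$B(\varphi(Z))=B(Z)+\eta^2B(\nabla f(Z)).$$

As long as (4) holds, summation gives

$$\|B(Z^t)-B(Z^0)\|_F\le2\eta f(Z^0).\tag{6}$$

Initially $f(Z^0)\le\frac54R^2$ and $\|B(Z^0)\|_F\le R$. Any point with $f\le\frac54R^2$ has $\|E\|_F\le3R$ and $\|M\|_F\le4R$.

Suppose that $Z^0,\dots,Z^t\in\mathcal K_5$. The next step has length at most

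$$\eta\cdot\tfrac54\cdot3R\sqrt{5R}<(\sqrt6-\sqrt5)\sqrt R,$$

so $Z^{t+1}\in\mathcal K_6$. Then (4) and (6) hold through this step. By (5), at time $t+1$,

$$\|Z^HZ\|_F^2\le16R^2+2(1.05R)^2<25R^2.$$

Hence the orbit stays in $\mathcal K_5$. By (4) and Lemma 7 it converges, and its limit is critical. ∎

### C. Proof of Lemma 3

**(a)** Suppose that $\nabla f=0$, $\nabla^2f\succeq0$ and $E\ne0$. Then $S\ne0$, because $\langle S,E\rangle\ge\frac34\|E\|_F^2$.

The Takagi factorization gives a unit vector $v$ with $S\bar v=\|S\|v$. Since $Z^HS=0$, we have $Z^Hv=0$. Insert $\Delta=e^{i\beta}vq^T$ into (2), use $\|J_Z\Delta\|_F^2=2\|Zq\|_2^2$, and optimize over $\beta$. This yields

$$\|S\|\,|q^Tq|\le\tfrac54\|Zq\|_2^2\qquad\text{for all }q\in\mathbb C^k.\tag{7}$$

If $Zq_0=0$ for a unit vector $q_0$, take $q=q_0+\epsilon\bar q_0$. The right side of (7) is $O(\epsilon^2)$, while $q^Tq=q_0^Tq_0+2\epsilon+O(\epsilon^2)$. This is impossible, so $Z$ and $M$ have rank $k$.

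Choose a unit vector $u$ with $M\bar u=\sigma_k(M)u$, and take $q=Z^T\bar u$. Then (7) gives $\|S\|\le\frac54\sigma_k(M)$. Also $M^HS=0$ and $SM^H=0$. Hence $M$ is a best rank-$k$ approximation of $M-\frac45S$. Comparison with $M_\star$ gives $\|\frac45S\|_F\le\|E-\frac45S\|_F$, that is,

$$\|E\|_F^2\ge\tfrac85\langle S,E\rangle\ge\tfrac65\|E\|_F^2 .$$

This contradicts $E\ne0$.

**(b)** Let $P$ be the spectral projector of $ZZ^H$ for the interval $[0,\tau^2]$, so that $\|PZ\|\le\tau$. From $PM_\star=PZZ^T-PE$ we get $\|PM_\star\|\le C(\tau+\|E\|_F)$. Writing $M_\star=M_\star M_\star^\dagger M_\star$, we obtain

$$\|PEP^T\|_F\le C(\tau^2+\|E\|_F^2).$$

Take $\tau^2=c\|E\|_F$. If $c$ and $\|E\|_F$ are small, this bound is at most $\frac14\|E\|_F$.

Now use the decomposition $E=PEP^T+(I-P)E+PE(I-P)^T$ together with (3):

$$\tfrac34\|E\|_F^2\le\langle S,E\rangle\le\tfrac5{16}\|E\|_F^2+2\|(I-P)S\|_F\|E\|_F .$$

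Therefore

$$\|\nabla f\|_F=\|Z^HS\|_F\ge\tau\|(I-P)S\|_F\ge c\|E\|_F^{3/2}\ge c'f^{3/4}.\qquad∎$$

## Appendix C. Proof of Lemma 4

After a unitary change of basis $Z\mapsto UZ$, we may write $\zeta=\begin{bmatrix}A_0\\0\end{bmatrix}$, where $A_0\in\mathbb C^{\ell\times k}$ has full row rank. Then $M_\star=\operatorname{diag}(M_1,0)$, where $M_1=A_0A_0^T$ has rank $r$.

The matrices of rank $\ell$ near $\zeta$ are $\begin{bmatrix}A\\XA\end{bmatrix}$, with $A$ near $A_0$ and $X$ small. Such a matrix is a solution exactly when

$$AA^T=M_1,\qquad XM_1=0 .$$

The map $A\mapsto AA^T$ is a submersion into the symmetric matrices at $A_0$, and the second equation is linear. Hence $\mathcal Z_\ell$ is a smooth submanifold.

Put $K=\ker A_0$ and $K_0=K\cap\operatorname{range}A_0^T=A_0^T\ker M_1$. Their dimensions are $k-\ell$ and $\ell-r$.

A matrix $\begin{bmatrix}\dot A\\Y\end{bmatrix}$ lies in $\ker J_\zeta$ exactly when $\dot AA_0^T+A_0\dot A^T=0$ and the rows of $Y$ lie in $K$. It lies in $T_\zeta$ exactly when, in addition, those rows lie in $K_0$. Thus $N_\zeta$ consists of the matrices $\begin{bmatrix}0\\Y\end{bmatrix}$ whose rows lie in $K'$, the Hermitian orthogonal complement of $K_0$ in $K$. In particular, $d=\dim K'\ge0$.

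The annihilator of $K$ for the bilinear form $q^Tq'$ is $\operatorname{range}A_0^T$. So $K_0$ is the radical of this form on $K$, and the form is nondegenerate on $K'$. Take for $C_\zeta$ a basis of $K'$ that is orthonormal for this form. ∎

## Appendix D. Proof of Lemma 5

Constants in this appendix may depend on the instance, on $\zeta_0$ and on $\eta$.

**Step 1: reduction to a center manifold.** At $\zeta\in\mathcal Z_\ell$ we have $D\varphi(\zeta)=\mathcal I-\frac\eta2J_\zeta^*\mathcal AJ_\zeta$. The eigenspace of the eigenvalue $1$ is $\ker J_\zeta$. Since

$$J_\zeta J_\zeta^*Y=2\big(\zeta\zeta^HY+Y\overline{\zeta\zeta^H}\big),$$

the nonzero singular values of $J_\zeta$ are at least $\sqrt2\,\sigma_\ell(\zeta)$. The other eigenvalues of $D\varphi(\zeta_0)$ therefore lie in $[\frac12,\,1-\frac34\eta\sigma_\ell(\zeta_0)^2]$.

Apply Lemma 8(b) at $\zeta_0$ with $q=6$. Let $U$ be the product neighborhood, $\mathcal C=\{\nu=0\}$, and $\pi(\xi,\nu)=(\xi,0)$. If an orbit $Z^t$ stays in $U$, then $\pi Z^t$ is an orbit in $\mathcal C$, and

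$$\|Z^t-\pi Z^t\|_F=O(\lambda^t).\tag{8}$$

Every fixed point in $U$ has $\nu=0$, so $\mathcal Z_\ell\cap U\subset\mathcal C$.

If $d=0$, then $\mathcal C$ and $\mathcal Z_\ell$ have the same dimension and agree near $\zeta_0$. In that case $\pi Z^t$ is eventually constant, and (8) proves (a).

Assume from now on that $d\ge1$. Since $\ell\le k<n_s$, we have $N_\zeta\ne0$, so $\mathcal Z_\ell$ is null in $\mathcal C$. The preimage under $\pi$ of a null subset of $\mathcal C$ is null. By (8), it suffices to prove (b) for orbits in $\mathcal C\setminus\mathcal Z_\ell$, with an exceptional set that is null in $\mathcal C$.

**Step 2: the reduced map.** Let $\zeta\in\mathcal Z_\ell$ be near $\zeta_0$. The tangent space of $\mathcal C$ at $\zeta$ is invariant under the symmetric operator $D\varphi(\zeta)$. It is close to $\ker J_\zeta$ and has the same dimension, so it equals $\ker J_\zeta$.

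After shrinking $U$, each $Z\in\mathcal C$ therefore has a unique representation

$$Z=\zeta+W+b,\qquad W\in N_\zeta,\quad b\perp\ker J_\zeta,\quad b=O(\rho^2),\quad\rho:=\|W\|_F,$$

where $\zeta$ is the nearest point of $\mathcal Z_\ell$. A smooth orthonormal frame identifies the spaces $N_\zeta$ with one Euclidean space. Then $(\zeta,W)$ are $C^6$ coordinates on $\mathcal C$.

For $Y\in\mathbb S$, let $\mathcal Q_\zeta Y$ be the element of $Y+\operatorname{range}J_\zeta$ that minimizes $\|\cdot\|_{\mathcal A}$. It is unique and depends smoothly on $\zeta$, because $\mathcal A$ is positive definite on $\operatorname{range}J_\zeta$. It satisfies $J_\zeta^*\mathcal A\mathcal Q_\zeta Y=0$. Define the quartic form

$$g_\zeta(W)=\tfrac14\|\mathcal Q_\zeta(WW^T)\|_{\mathcal A}^2,\qquad W\in N_\zeta .$$

Expansion around $\zeta$ gives

$$E=J_\zeta b+WW^T+O(\rho^3),\qquad\nabla f=\tfrac12J_\zeta^*S+S\bar W+O(\rho^4).\tag{9}$$

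So $\nabla f=O(\rho^2)$, and its component in $\ker J_\zeta$ is $O(\rho^3)$.

The vector $-\eta\nabla f$ joins two points of $\mathcal C$ that lie within $O(\rho)$ of $\zeta$. Its component normal to $\ker J_\zeta$ is therefore $O(\rho)$ times its length. It follows that $\nabla f=O(\rho^3)$, and then (9) gives $J_\zeta^*\mathcal AE=O(\rho^3)$. Hence $E-\mathcal Q_\zeta E=O(\rho^3)$, that is,

$$E=\mathcal Q_\zeta(WW^T)+O(\rho^3).\tag{10}$$

By (9) and (10), the component of $\nabla f$ in $N_\zeta$ is $\nabla g_\zeta(W)+O(\rho^4)$. At $\zeta$, the differentials of the two coordinates are the orthogonal projections onto $T_\zeta$ and $N_\zeta$. One step therefore reads

$$\zeta_+=\zeta+O(\rho^3),\qquad W_+=W-\eta\nabla g_\zeta(W)+O(\rho^4).$$

Write $W=\rho\theta$ with $\|\theta\|_F=1$, and put $u=\log\rho$ and $h=\eta\rho^2$. Euler's identity gives $\operatorname{Re}\langle\theta,\nabla g_\zeta(\theta)\rangle=4g_\zeta(\theta)$. Thus

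$$\begin{aligned}\zeta_+&=\zeta+h\,\rho\,r_1,\\ u_+&=u+h\,(-4g_\zeta(\theta)+\rho\,r_2),\\ \theta_+&=\theta+h\,(-\operatorname{grad}g_\zeta(\theta)+\rho\,r_3),\end{aligned}\tag{11}$$

where $\operatorname{grad}$ is the gradient on the unit sphere. The reduced map is $C^6$. By Taylor's formula with integral remainder, $r_1,r_2,r_3$ are $C^1$ functions of $(\zeta,\rho,\theta)$ up to $\rho=0$.

**Step 3: the direction converges.** Consider an orbit in $\mathcal C\setminus\mathcal Z_\ell$ that converges to $\zeta_\infty\in\mathcal Z_\ell$. For large $t$, inequality (4), Lemma 3(b) and concavity give

$$f(Z^t)^{1/4}-f(Z^{t+1})^{1/4}\ge c\|Z^{t+1}-Z^t\|_F .$$

Summing from $t$ onward and using (10),

$$\rho_t\le\|Z^t-\zeta_\infty\|_F\le Cf(Z^t)^{1/4}=C\rho_t\big(g_{\zeta_t}(\theta_t)+O(\rho_t)\big)^{1/4}.$$

Hence $\liminf g_{\zeta_t}(\theta_t)>0$ and $\zeta_t-\zeta_\infty=O(\rho_t)$. With $g=g_{\zeta_\infty}$, the system (11) gives, for large $t$,

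$$\theta_{t+1}=\theta_t-h_t\big(\operatorname{grad}g(\theta_t)+O(\rho_t)\big),\qquad c\,h_t\rho_t\le\rho_t-\rho_{t+1}\le C\,h_t\rho_t .$$

In particular,

$$g(\theta_{t+1})\le g(\theta_t)-\tfrac12h_t\|\operatorname{grad}g(\theta_t)\|^2+Ch_t\rho_t^2 .$$

Consider the polynomial $V(\theta,\rho)=g(\theta)(3-2\|\theta\|_F^2)+A\rho^2$. For unit $\theta$ it equals $g(\theta)+A\rho^2$, and its gradient is $(\operatorname{grad}g,\,2A\rho)$. If the constant $A$ is large, each step decreases $V$ by at least $ch_t\|\nabla V\|^2>0$ and has length at most $Ch_t\|\nabla V\|$. By Lemma 7, $\theta_t$ converges to some $\theta_*$, and $g_*:=g(\theta_*)>0$.

Now (11) gives $\rho_{t+1}^{-2}-\rho_t^{-2}\to8\eta g_*$, so

$$h_t\sim\frac1{8g_*t}.\tag{12}$$

Since $\sum h_t=\infty$ and $\theta_t$ converges, $\operatorname{grad}g(\theta_*)=0$.

**Step 4: defect one.** By (10) and (12),

$$tE^t\to\frac{E_*}{8\eta g_*},\qquad E_*=\mathcal Q_{\zeta_\infty}(\theta_*\theta_*^T).$$

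If $d=1$, Lemma 4 gives $\theta_*\theta_*^T=vv^T$ with $v\ne0$ and $\zeta_\infty^Hv=0$. Since $x^t-x=\mathcal D^{-1}\mathcal G^*E^t$, it remains to show that $\mathcal G^*E_*\ne0$.

Suppose that $\mathcal G^*E_*=0$. Then $\mathcal AE_*=E_*$, so $E_*$ is orthogonal to $\operatorname{range}J_{\zeta_\infty}$. So is $vv^T$. Their difference lies in that range, and therefore $E_*=vv^T$. But $\mathcal H^*(vv^T)$ is the coefficient vector of the nonzero polynomial $v(z)^2$. This contradiction settles the case $d=1$.

**Step 5: defect at least two.** Write $\theta_*=V_*C^T$ as in Lemma 4. Since $d\ge2$ and $V_*\ne0$, there is a skew-symmetric $d\times d$ matrix $\Xi$ with $V_*\Xi\ne0$. Let

$$\Delta=V_*\Xi\,C^T\in N_{\zeta_\infty}.$$

This is an infinitesimal complex orthogonal transformation of the slow columns, and it satisfies $\theta_*\Delta^T+\Delta\theta_*^T=0$. Consequently

$$\nabla^2g(\theta_*)[\Delta]=\operatorname{Re}\langle\mathcal AE_*,\Delta\Delta^T\rangle=-\nabla^2g(\theta_*)[i\Delta].$$

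So $\nabla^2g(\theta_*)$ has a nonpositive eigenvalue.

By homogeneity, $\nabla^2g(\theta_*)\theta_*=12g_*\theta_*$. The eigenvector for the nonpositive eigenvalue is therefore tangent to the sphere. The Hessian of $g$ on the sphere is the restriction $H$ of $\nabla^2g(\theta_*)-4g_*\mathcal I$ to the tangent space. Hence

$$\gamma:=-\lambda_{\min}(H)\ge4g_*>0 .$$

It remains to show that only a null set of orbits can converge in such a direction. Choose charts centered at $\zeta_\infty$ and $\theta_*$, and consider the convex box

$$U_\epsilon=\{(\zeta,u,\theta):\ |\zeta|<\epsilon,\ u<\log\epsilon,\ |\theta|<\epsilon\}.$$

Since $h=\eta e^{2u}$, the derivative of (11) on $U_\epsilon$ is

$$I+h\,(\Gamma+o(1)),\qquad\Gamma=\begin{bmatrix}0&0&0\\ *&-8g_*&0\\ *&0&-H\end{bmatrix},$$

uniformly as $\epsilon\to0$. The largest eigenvalue of $\Gamma$ is $\gamma$, and it is semisimple.

Split each vector as $z=z'+z''$, where $z'$ lies in the eigenspace of $\gamma$ and $z''$ lies in the complementary invariant subspace. Choose a Euclidean norm in which $\langle\Gamma z'',z''\rangle\le\gamma'|z''|^2$ for some $0<\gamma'<\gamma$. The $u$-axis lies in the complementary subspace, so $z'$ is bounded on differences of points of $U_\epsilon$.

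Let $\mathcal N_\epsilon$ be the Borel set of points whose orbit stays in $U_\epsilon$ and satisfies $\liminf th_t>0$. Let $z_t$ be the difference of two such orbits. Integrating the derivative along the segment between them gives

$$z_{t+1}=z_t+\bar h_t(\Gamma+o(1))z_t,$$

where $\bar h_t$ lies between the two values of $h_t$. In particular, $\sum\bar h_t=\infty$. If $|z_t''|\le|z_t'|$, then

$$|z_{t+1}'|\ge\big(1+\bar h_t(\gamma-o(1))\big)|z_t'|,\qquad|z_{t+1}''|\le\big(1+\bar h_t(\gamma'+o(1))\big)|z_t'| .$$

For small $\epsilon$, the inequality $|z''|\le|z'|$ thus persists, and $|z_t'|\to\infty$ unless $z_0=0$. Since $z_t'$ is bounded, each line parallel to a fixed eigenvector of $\gamma$ meets $\mathcal N_\epsilon$ at most once. By Fubini's theorem, $\mathcal N_\epsilon$ is null.

Countably many of these charts cover all possible limits $(\zeta_\infty,\theta_*)$. By Step 3 and (12), every orbit under consideration eventually enters one of the corresponding null sets. This proves (b). ∎

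## Appendix E. Proof of Theorem 2

We may assume $r_0\le n_s$. Put $s=C_1\Lambda^4r_0$ and $\delta=c_1\Lambda^{-2}$, with $C_1$ large and $c_1$ small. By Lemma 1 we may assume $\mathrm{RIP}(s,\delta)$, which also gives $\|\mathcal A\|\le n$.

Below, $C$ and $c$ are absolute constants that do not depend on $C_1$ or $c_1$. The notation $O_*(\cdot)$ hides a factor $(n/\varepsilon)^C$.

For $Y\in\mathbb S$, let $\mathbf Y=\begin{bmatrix}0&Y\\\bar Y&0\end{bmatrix}$. This matrix is Hermitian, with eigenvalues $\pm\sigma_j(Y)$. Let $\chi$ be a primitive of $\operatorname{arcsinh}(\cdot/\alpha)$, and define

$$\Theta=\operatorname{arcsinh}(\mathbf M/\alpha),$$

$$\Phi=\operatorname{tr}\chi(\mathbf M_\star)-\operatorname{tr}\chi(\mathbf M)+\langle\Theta,\mathbf E\rangle,\qquad\Psi=\operatorname{tr}\log\Big(I+\frac{e^{\Theta}}{2n_s}\Big).$$

The Bregman divergence $\Phi$ measures progress, and $\Psi$ is a smooth count of the active singular values. Put $e_t=\|\mathbf E^t\|_F$.

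We prove by induction on $t\le T$ that $\Psi_t\le s$ and that (4) holds at all earlier steps. At $t=0$ we have $M=0$, $\Psi_0\le1$ and $f(Z^0)\le1/2$.

**Step 1: consequences of the hypothesis.** Each singular value of $M$ above $n_s\alpha$ contributes at least $\log2$ to $\Psi$, so there are at most $2s$ of them. The remaining ones sum to at most $\varepsilon$. Hence $\|E\|_{(s)}\le3(\|E\|_F+\varepsilon)$, and the RIP gives

$$\big|4f-\|E\|_F^2\big|\le\tfrac1{10}\big(\|E\|_F^2+\varepsilon^2\big).$$

Since $f\le1/2$, we get $\|E^t\|_F\le2$. If $t=T$, we get $\|E^t\|_F\le3\varepsilon$, as claimed.

Suppose now that $t<T$. Then $\|E^t\|_F\ge\varepsilon$, and so $\|\mathbf E^t\|_{(s)}\le Ce_t$. Polarizing the RIP gives, for every Hermitian $X$,

$$|\langle X,\mathbf S-\mathbf E\rangle|\le C\delta\|X\|_{(s)}\,e_t .\tag{13}$$

By (5) and (6), $\|Z^t\|\le C$ and $\|B(Z^t)-B(Z^0)\|_F\le\eta$. The gradient and Hessian of $f$ are $O_*(1)$ within unit distance of $Z^t$, so (4) holds at step $t$ as well. Finally, $\|\Theta\|\le C\Lambda$.

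**Step 2: the imbalance closes the dynamics.** Let $P=ZZ^H$ and $\mathbf P=\operatorname{diag}(P,\bar P)$. One step gives

$$\mathbf M_+=\mathbf M-\eta(\mathbf P\mathbf S+\mathbf S\mathbf P)+O_*(\eta^2).$$

We claim that

$$\mathbf P=(\mathbf M^2+\alpha^2I)^{1/2}+O_*(\eta)=\alpha\cosh\Theta+O_*(\eta).\tag{14}$$

Let $F=\begin{bmatrix}Z\\\bar Z\end{bmatrix}$, which is square. Put $\Sigma=\operatorname{diag}(I,-I)$ and $Q=F^H\Sigma F=2iB(Z)$.

Suppose first that $Q^2=\alpha^2I$, as is the case at $t=0$. Then $F$ is invertible and $(FF^H\Sigma)^2=\alpha^2I$. Since $FF^H=\mathbf P+\mathbf M$, this says

$$(\mathbf P+\mathbf M)(\mathbf P-\mathbf M)=\alpha^2I .$$

Taking Hermitian parts gives (14) with no error.

At time $t$, the eigenvalues of $Q$ have moduli within $2\eta$ of $\alpha$, and $|Q|$ is a real symmetric matrix. The factor $\tilde Z=Z(\alpha|Q|^{-1})^{1/2}$ then satisfies $\tilde Q^2=\alpha^2I$ and $\tilde Z-Z=O_*(\eta)$. The map $\mathbf M\mapsto(\mathbf M^2+\alpha^2I)^{1/2}$ is 1-Lipschitz in the Frobenius norm, so (14) follows.

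**Step 3: the two potentials.** Work in an eigenbasis of $\Theta$, with eigenvalues $\theta_i$. By the divided-difference formula, the derivative of $\Theta$ in the direction $\alpha(\cosh\Theta\,\mathbf S+\mathbf S\cosh\Theta)$ is the entrywise product $K\circ\mathbf S$, where

$$K_{ij}=\frac{(\theta_i-\theta_j)(\cosh\theta_i+\cosh\theta_j)}{\sinh\theta_i-\sinh\theta_j}=2+\psi(\theta_i-\theta_j)$$

and

$$\psi(v)=v\coth\frac v2-2=\sum_{j\ge1}\frac{4v^2}{v^2+4\pi^2j^2}\in[0,|v|].$$

For $b>0$ we have

$$\frac{v^2}{v^2+b^2}=\int(1-\cos v\xi)\,\frac b2e^{-b|\xi|}\,d\xi.$$

So $\psi(v-v')$ is the squared distance between the functions $e^{iv\xi}-1$ and $e^{iv'\xi}-1$ in an $L^2$ space. It follows that

$$K_{ij}=2+\psi(\theta_i)+\psi(\theta_j)-2G_{ij},$$

where $G$ is positive semidefinite and $G_{ii}=\psi(\theta_i)$. Entrywise multiplication by $G$ has norm at most $\max_iG_{ii}$ for both the Frobenius and nuclear norms. Thus $\|K\circ X\|_{(s)}\le C\Lambda\|X\|_{(s)}$.

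The scalar functions that define $\Phi$ and $\Psi$ are analytic and $O_*(1)$ within distance $\alpha/2$ of $[-4,4]$. The second derivatives of $\Phi$ and $\Psi$ in $\mathbf M$ are therefore $O_*(1)$. Using $K_{ij}\ge2$, (13) and $e_t\ge\varepsilon$, we obtain

$$\begin{aligned}\Phi_{t+1}&=\Phi_t-\eta\langle K\circ\mathbf E,\mathbf S\rangle+O_*(\eta^2)\\&\le\Phi_t-\eta(2-C\delta\Lambda)e_t^2+O_*(\eta^2)\ \le\ \Phi_t-\eta e_t^2 .\end{aligned}\tag{15}$$

For $\Psi$, let $X=e^\Theta(2n_sI+e^\Theta)^{-1}$. Since $X$ is diagonal and $K_{ii}=2$,

$$\Psi_{t+1}=\Psi_t-2\eta\langle X,\mathbf S\rangle+O_*(\eta^2).$$

We have $0\preceq X\preceq I$ and $\operatorname{tr}X\le\Psi_t\le s$, so $\|X\|_{(s)}\le\sqrt s$.

Let $\Pi$ be the projector onto the nonnegative eigenspace of $\mathbf M$. Then $\|X(I-\Pi)\|_F\le1$. Also $-\Pi\mathbf E\Pi\preceq\Pi\mathbf M_\star\Pi$, so $-\Pi\mathbf E\Pi$ has at most $r_0$ positive eigenvalues. Therefore $-\langle X,\mathbf E\rangle\le(\sqrt{r_0}+1)e_t$. Together with (13), this gives

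$$\Psi_{t+1}\le\Psi_t+C\eta\,(\sqrt{r_0}+\delta\sqrt s)\,e_t .\tag{16}$$

**Step 4: closing the induction.** The function $\chi$ is strongly convex on $[-3,3]$, with an absolute constant. With $\Theta_\star=\operatorname{arcsinh}(\mathbf M_\star/\alpha)$, we have for $t<T$

$$c\varepsilon^2\le ce_t^2\le\Phi_t\le\langle\Theta-\Theta_\star,\mathbf E\rangle\le C\Lambda\|\mathbf E\|_*\le C\Lambda\sqrt s\,e_t .$$

In particular, $\Phi_0\le C\Lambda\sqrt n$. By (15),

$$\Phi_{j+1}\le\Phi_j\Big(1-\frac{\eta e_j}{C\Lambda\sqrt s}\Big)\qquad(j<t).$$

Taking logarithms and using $\eta e_t\le1$,

$$\eta\sum_{j\le t}e_j\le1+C\Lambda\sqrt s\,\log\frac{\Phi_0}{\Phi_t}\le C\Lambda^2\sqrt s .\tag{17}$$

Summing (16) now gives

$$\Psi_{t+1}\le1+C\Lambda^2\sqrt s\,(\sqrt{r_0}+\delta\sqrt s)\le s,$$

by the choice of $C_1$ and $c_1$. This completes the induction.

Finally, $e_j\ge\varepsilon$ for $j<T$, so (17) gives $\eta T\varepsilon\le C\Lambda^2\sqrt s$. This is the stated bound on $T$. ∎
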